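# A Short Proof of Consistency for Network Dependence Testing by Diffusion Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence between a network and its nodal attributes can be tested by applying distance correlation or multiscale generalized correlation to the diffusion maps of the graph. We give a short, self-contained proof of the consistency theorem for this procedure. The idea is to center the distance matrices once instead of twice, after which the triangle inequality controls all local scales together. The proof needs only first moments, allows ties, and lets the embedding and its dimension change with the number of nodes. The original statement leaves the meaning of independence and the scaling of the embedding open. We make both precise, and show by examples that the resulting qualifications are necessary.

*Keywords:* testing independence, exchangeable graph, diffusion maps, distance correlation, permutation test

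## 1 Introduction

Network data usually come with measurements on the nodes, and one would like to know whether these are related to the pattern of edges. Tests designed for independent observations do not apply directly, since any representation of one node is computed from edges shared with the others. The proposal of [1], developed further by Lee, Shen, Priebe and Vogelstein [2], is to embed the nodes by diffusion maps [3] and run a permutation test based on distance correlation (`dCorr`) [4] or multiscale generalized correlation (`MGC`) [5]. Theorem 2.2 of [1] asserts that `dCorr` vanishes in the limit exactly under independence, and that both tests are consistent.

The proof in [1] is brief because it imports its main steps. It uses de Finetti's theorem, the strong law for V-statistics, and the singular Fourier integral and truncation argument of Székely, Rizzo and Bakirov [4]. The claim about `MGC` is cited outright. The theory of that statistic, as developed by Shen, Priebe and Vogelstein [5], assumes second moments. It rests on population local correlations, their continuity in the scale, and uniform convergence of the sample versions.

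For distance covariance itself, more direct arguments are known. Lyons [6] used the triangle inequality to bound centered distances, and obtained the half-space formula that we rederive as (7). Janson [7] proved continuity in the underlying law under first moments. Both treat Hilbert spaces through Gaussian projections, an idea we borrow. Kernel embeddings give another route to convergence for a fixed stationary sequence [8]. Proving consistency by showing that the permuted statistic vanishes goes back to Hoeffding [9], and was carried out for kernel statistics in [10]. These works do not treat `MGC`.

Our proof starts from the four-point expression for distance covariance in [5, Theorem 1]. Bounded in the manner of Lyons, its two factors depend on disjoint pairs of points. This one fact gives the convergence of the statistic, justifies the computation that identifies its zeros, and reduces all permuted local covariances to the bounded case, where Maurey's martingale argument [11] applies. No local correlation below the global scale has to converge, so the population theory of `MGC` is not needed. Neither are de Finetti's theorem, V-statistics or singular integrals. Beyond basic probability we use only Prokhorov's theorem and the Azuma–Hoeffding inequality.

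## 2 Results

### 2.1 Diffusion Maps and Their Underlying Distribution

Consider a graph on $n\ge2$ nodes whose transition matrix has non-zero eigenvalues $\lambda_j$ and eigenvectors $\phi_j$. At time $t$, node $i$ has diffusion map
$$u_i=(\lambda_1^t\phi_1(i),\dots,\lambda_q^t\phi_q(i)).$$
Both $u_i$ and $q$ may depend on $n$. The attributes $x_i$ are *i.i.d.* with a fixed law $\nu$ of finite first moment. Padding with zeros, we regard all vectors as elements of $\ell^2$. Write $\mathbf U=(u_i)_{i\le n}$, $\mathbf X=(x_i)_{i\le n}$ and $z_i=(u_i,x_i)$.

We list the nodes in uniformly random order. This changes none of the statistics, keeps $\mathbf X$ *i.i.d.*, and preserves independence of $\mathbf U$ and $\mathbf X$. For an exchangeable attributed graph it also preserves the law of the data. The $z_i$ are now exchangeable, however the eigenvectors were chosen.

Our moment condition on the diffusion maps is the following.

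**(M)** As $n$ varies, the laws of $u_1$ are tight and $\|u_1\|$ is uniformly integrable.

In [1] each $u_i$ is distributed as a single vector with finite moment, which implies (M). The condition also holds for every graph model if one keeps a fixed number $q$ of eigenvectors, scaled to have mean square one, since then $E\|u_1\|^2\le q$.

Let $\mathcal P_1$ be the space of laws on $\ell^2\times\ell^2$ with finite first moment. Convergence in $\mathcal P_1$ means weak convergence together with convergence of the mean of $\|z\|$. This is a Polish space [12, Chapter 6]. Let $\mu_n=\frac1n\sum_i\delta_{z_i}$. The next lemma follows from the usual comparison of sampling with and without replacement [13]. All proofs are in the Appendix.

**Lemma 2.1** (Underlying distribution)**.** Under (M), every subsequence has a further subsequence along which $\mu_n$ converges in distribution to a random $\mu\in\mathcal P_1$ with $x$-marginal $\nu$. Along it, $(z_1,z_2,\dots)$ converges in finite-dimensional distributions to a sequence $(u_i^*,x_i^*)_{i\ge1}$ that is *i.i.d.* with law $\mu$, given $\mu$.

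We call any such $\mu$ an *underlying distribution*. We say that $\mathbf U$ is *asymptotically independent* of $\mathbf X$ if the sequences $(u_i^*)$ and $(x_i^*)$ are independent in every such limit. We say that $\mathbf U$ *does not collapse* if, for every such $\mu$, the marginal $\mu_u$ is almost surely not a point mass.

### 2.2 Dependence Testing via dCorr and MGC

The hypotheses concern the underlying distribution:
$$H_0:\mu=\mu_u\otimes\mu_x,\qquad H_A:\mu\ne\mu_u\otimes\mu_x .$$
Let $C_{ij}=\|u_i-u_j\|$ and $D_{ij}=\|x_i-x_j\|$. With $H=I-\frac1n\mathbf 1\mathbf 1^T$, put $\tilde C=HCH$ and $\tilde D=HDH$. Then
$$\texttt{dCov}(\mathbf U,\mathbf X)=\frac{\operatorname{tr}(\tilde C\tilde D)}{n^2},\qquad \texttt{dCorr}=\frac{\texttt{dCov}}{N},\qquad N=\sqrt{\texttt{dCov}(\mathbf U,\mathbf U)\,\texttt{dCov}(\mathbf X,\mathbf X)},$$
with $\texttt{dCorr}=0$ if $N=0$. For any four points $z_1,\dots,z_4$, define
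$$h=\big(\|u_1-u_2\|-\|u_3-u_2\|\big)\big(\|x_2-x_1\|-\|x_4-x_1\|\big).\tag{1}$$
The triangle inequality gives
$$|h|\le\|u_1-u_3\|\,\|x_2-x_4\|.\tag{2}$$
The factors on the right involve disjoint pairs of points, so $V(\mu)=\int h\,d\mu^{\otimes4}$ is finite on $\mathcal P_1$.

**Lemma 2.2** (Four-point formula)**.** We have $\texttt{dCov}(\mathbf U,\mathbf X)=V(\mu_n)$. The function $V$ is continuous and non-negative on $\mathcal P_1$, and vanishes exactly on product measures.

Since [1] describes `MGC` only informally, we use the definition in [5]. Let
$$a_j=\frac1{n-1}\sum_sC_{sj},\qquad b_j=\frac1{n-1}\sum_sD_{sj}.$$
For $i\ne j$ and $1\le k\le n$, put $C^k_{ij}=C_{ij}-a_j$ if $C_{ij}$ has rank at most $k$ in its column, and $C^k_{ij}=0$ otherwise. Equal distances share a rank. Define $D^l$ in the same way. Writing $\langle\cdot\rangle$ for the average over ordered pairs $i\neq j$, the local covariances are
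$$\operatorname{cov}^{kl}(\mathbf U,\mathbf X)=\langle C^k_{ij}D^l_{ji}\rangle-\langle C^k_{ij}\rangle\langle D^l_{ij}\rangle .$$

The local correlation $c^{kl}$ divides this by the geometric mean of the local variances $\operatorname{cov}^{kk}(\mathbf U,\mathbf U)$ and $\operatorname{cov}^{ll}(\mathbf X,\mathbf X)$. It is set to zero if either variance is below a fixed $\epsilon>0$. At the global scale $(n,n)$ we require only that the variances be positive. This makes no asymptotic difference when $\epsilon$ is below the population distance variances, as intended in [5]. The `MGC` statistic is a smoothed maximum of the $c^{kl}$, and by construction
$$c^{nn}\le\texttt{MGC}\le\max_{k,l}c^{kl}.\tag{3}$$
We use nothing else about the smoothing.

Let $\sigma$ be an independent uniform permutation, and let $\mathbf X^\sigma=(x_{\sigma(i)})_{i\le n}$. The permutation test of level $\alpha\in(0,1)$ based on a statistic $T$ rejects when
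$$p=P_\sigma\{T(\mathbf U,\mathbf X^\sigma)\ge T(\mathbf U,\mathbf X)\}\le\alpha .$$

**Lemma 2.3** (Permuted and global statistics)**.** Under (M), each of the following tends to zero in probability:

1. $\texttt{dCorr}(\mathbf U,\mathbf X^\sigma)$;
2. $\max_{k,l}|\operatorname{cov}^{kl}(\mathbf U,\mathbf X^\sigma)|$;
3. $\operatorname{cov}^{nn}-\texttt{dCov}$, evaluated at $(\mathbf U,\mathbf X)$, $(\mathbf U,\mathbf U)$ or $(\mathbf X,\mathbf X)$.

**Theorem 2.4** (Consistency via diffusion distance)**.** Let $\mathbf U$ be the diffusion maps of an exchangeable graph, satisfying (M), and let $\mathbf X$ be *i.i.d.* with finite first moment.

(a) If $\mathbf U$ and $\mathbf X$ are independent for every $n$, then $\texttt{dCorr}\to0$ in probability, and the `dCorr` and `MGC` tests each reject with probability at most $\alpha$.

(b) If $\texttt{dCorr}\to0$ in probability, then $\mathbf U$ is asymptotically independent of $\mathbf X$. The converse holds if $\mathbf U$ does not collapse. For `dCov` the equivalence holds without this proviso.

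(c) Along a subsequence with underlying distribution $\mu$, both tests satisfy
$$\liminf P(p\le\alpha)\ge P(\mu\ne\mu_u\otimes\mu_x).$$
In particular, if every underlying distribution satisfies $H_A$ almost surely, then the power of both tests tends to one.

The argument in [1] treats the pairs as the first $n$ terms of one conditionally *i.i.d.* sequence. In that setting asymptotic independence is ordinary independence. Parts (a) and (b) then give, with no proviso,
$$\texttt{dCorr}(\mathbf U,\mathbf X)\to0\iff\mathbf U\text{ is independent of }\mathbf X,$$
and (c) is the consistency assertion. The convergence is then almost sure as well. Indeed, $\mu_n\to\mu$ almost surely by the conditional law of large numbers, $V$ is continuous, and `dCorr` is identically zero when a marginal of $\mu$ is a point mass.

## 3 Examples

Three stronger readings of the original statement are false. Let $\mathbf X$ and the block labels $\mathbf Y=(y_i)$ each be *i.i.d.* Bernoulli$(1/3)$. Take edge weights $A_{ij}=w_iw_j1\{y_i=y_j\}$ with $w_i>0$, including loops. The only non-zero eigenvalue of the transition matrix is $1$. As eigenvectors take multiples of the block indicators, larger block first. Then $C$ is a positive multiple of the distance matrix of $\mathbf Y$, so $\texttt{dCorr}(\mathbf U,\mathbf X)=\texttt{dCorr}(\mathbf Y,\mathbf X)$.

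*The conclusion of (b) can only be asymptotic.* Let $\mathbf Y$ be independent of $\mathbf X$, let $w_i=1+x_i$, and normalize the eigenvectors in $L^2$ of the degree-proportional distribution. Then $\texttt{dCorr}\to0$. However, $\mathbf U$ reveals both the block sizes and the ratio of the sums of the $w_i$ over the two blocks. It therefore depends on $\mathbf X$ for every $n\ge2$.

*The converse in (b) fails under collapse.* Let $\mathbf Y=\mathbf X$ and $w_i=1$, and use eigenvectors of unit length. Then $u_1\to0$ in probability, so asymptotic independence holds trivially, while $\texttt{dCorr}\to1$. Multiplying $\mathbf U$ by $\sqrt n$ removes the collapse.

*The alternative in (c) must be conditional on $\mu$.* Let $w_i=1$ and use the unscaled indicators. Toss one fair coin. On heads set $\mathbf Y=\mathbf X$, and on tails draw $\mathbf Y$ independently of $\mathbf X$. Then $u_1^*$ and $x_1^*$ are dependent. Yet half of the time the data come from a null model, so no test of level $\alpha$ has power above $(1+\alpha)/2$.

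## 4 Conclusion And Future Work

Consistency of network dependence testing follows from two facts: the global distance covariance is continuous and detects dependence, and every local covariance is small after a random permutation. Single centering gives both under first moments.

Like the original theorem, the result concerns dependence between the attributes and the embedding. Which kinds of dependence on the graph survive the embedding is a separate question. It would also be useful to know how fast the cutoff $\epsilon$ may decrease with $n$.

## 5 Appendix

### 5.1 Proofs

***Proof of Lemma 2.1.*** The pairs $z_1$ are tight and their norms are uniformly integrable. Given $\eta>0$, choose compact sets $K_r$, $r\ge1$, with
$$E\big[(1+\|z_1\|)1\{z_1\notin K_r\}\big]\le\eta4^{-r}\quad\text{for all }n.$$
By Markov's inequality, with probability at least $1-\eta$ we have $\int_{K_r^c}(1+\|z\|)\,d\mu_n\le2^{-r}$ for all $r$. The laws satisfying these bounds are tight with uniformly integrable norm, so they form a relatively compact subset of $\mathcal P_1$. Prokhorov's theorem now gives the subsequence. The $x$-marginal of $\mu$ is $\nu$ by the law of large numbers.

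Among $m$ indices sampled with replacement, a repetition has probability at most $m^2/(2n)$. By exchangeability, for bounded continuous $f$,
$$Ef(z_1,\dots,z_m)=E\int f\,d\mu_n^{\otimes m}+O(1/n)\longrightarrow E\int f\,d\mu^{\otimes m}.\qquad\square$$

***Proof of Lemma 2.2.*** Since $H^2=H$,
$$\texttt{dCov}=\frac1{n^2}\sum_{i,j}(HC)_{ij}(HD)_{ji}=\frac1{n^4}\sum_{i,j,r,s}(C_{ij}-C_{rj})(D_{ji}-D_{si})=V(\mu_n).\tag{4}$$

By (2), $|h|\le G:=(\|z_1\|+\|z_3\|)(\|z_2\|+\|z_4\|)$. The integral $\int G\,d\mu^{\otimes4}=4(\int\|z\|\,d\mu)^2$ is continuous on $\mathcal P_1$. The functions $G\pm h$ are continuous and non-negative, so their integrals are lower semicontinuous in $\mu$. Hence both $V$ and $-V$ are lower semicontinuous, and $V$ is continuous.

Let $g=(g_k)$ be *i.i.d.* centered Gaussian variables with $E|g_k|=1$. For each $u\in\ell^2$, the series $g\cdot u=\sum_kg_ku(k)$ converges almost surely, and $E|g\cdot u|=\|u\|$. Give the half-spaces $S=\{u:g\cdot u\le s\}$, $s\in\mathbb R$, the measure $dS=P(dg)\,ds$. Integrating first in $s$ shows that
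$$\|u-u'\|=\int|1_S(u)-1_S(u')|\,dS.\tag{5}$$
Let $R=\{x:g'\cdot x\le s'\}$ range over a second copy of this family. Take $z_1,\dots,z_4$ *i.i.d.* with law $\mu$, and put $S_i=1_S(u_i)$ and $R_i=1_R(x_i)$. For $a,b,c\in\{0,1\}$ we have $|a-b|-|c-b|=(a-c)(1-2b)$, so
$$h=\iint\big[(S_1-S_3)(1-2R_1)\big]\,\big[(R_2-R_4)(1-2S_2)\big]\,dS\,dR.\tag{6}$$
By (5), the absolute value of the integrand integrates to the right side of (2), so Fubini's theorem applies. The two brackets are independent, and each has mean $-2\operatorname{Cov}(S_1,R_1)$. Therefore
$$V(\mu)=4\iint\operatorname{Cov}_\mu\big(1_S(u),1_R(x)\big)^2\,dS\,dR.\tag{7}$$
This is non-negative, and is zero for product measures.

Suppose $V(\mu)=0$. By (7) and right-continuity of distribution functions, $g\cdot u$ and $g'\cdot x$ are independent under $\mu$ for almost every $\gamma=(g,g')$. So $\Delta=\mu-\mu_u\otimes\mu_x$ satisfies $\int e^{i\gamma\cdot z}\,d\Delta=0$ for almost every $\gamma$. Shifting $\gamma$ by a finitely supported vector $v$ preserves null sets. Shifting and then averaging over $\gamma$ gives
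$$\int e^{iv\cdot z}\,e^{-\pi\|z\|^2/4}\,d\Delta(z)=0\quad\text{for all such }v.$$
By uniqueness of characteristic functions, all finite-dimensional marginals of the signed measure $e^{-\pi\|z\|^2/4}\Delta$ vanish. Thus this measure is zero, and so is $\Delta$. □

Applied to the pairs $(u,u)$ and $(x,x)$, the lemma shows that each distance variance is continuous in $\mu$, and is positive unless the corresponding marginal is a point mass.

***Proof of Lemma 2.3.*** Let $\bar a=\frac1n\sum_ia_i$ and $\bar a_M=\frac1n\sum_ia_i1\{a_i>M\}$, and define $\bar b,\bar b_M$ likewise. Each $a_i$ and $b_i$ is an average of uniformly integrable distances. Hence $\bar a$ and $\bar b$ are bounded in probability, and
$$\sup_nE(\bar a_M+\bar b_M)\to0\quad\text{as }M\to\infty.\tag{8}$$

*Part 1.* We use the familiar formula for the permutation mean (see, e.g., [14, Theorem 2]). The average of $(\tilde D_{\sigma(i)\sigma(j)})$ over $\sigma$ is permutation invariant, has zero row sums, and has trace $\operatorname{tr}\tilde D=-(n-1)\bar b$. It therefore equals $-\bar bH$. By Cauchy–Schwarz,
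$$E_\sigma\,\texttt{dCov}(\mathbf U,\mathbf X^\sigma)=-\frac{\bar b\operatorname{tr}\tilde C}{n^2}\le\bar b\sqrt{\frac{\texttt{dCov}(\mathbf U,\mathbf U)}n}.$$
If $\nu$ is a point mass, then $\texttt{dCorr}=0$. Otherwise $\texttt{dCov}(\mathbf X,\mathbf X)$ has a positive limit, and
$$E_\sigma\,\texttt{dCorr}(\mathbf U,\mathbf X^\sigma)\le\frac{\bar b}{\sqrt{n\,\texttt{dCov}(\mathbf X,\mathbf X)}}\to0\quad\text{in probability.}$$
Since $\texttt{dCorr}\ge0$, Markov's inequality finishes this part.

*Part 2.* Averaging $|C_{ij}-C_{sj}|\le C_{is}$ over $s\ne j$, and doing the same for $D$, gives the sample form of (2):
$$|C^k_{ij}|\le a_i,\qquad|D^l_{ji}|\le b_j\qquad\text{for all }k,l.\tag{9}$$
Fix the data and a scale $(k,l)$, and set $F(\sigma)=\langle C^k_{ij}D^l_{\sigma(j)\sigma(i)}\rangle$. Then $\operatorname{cov}^{kl}(\mathbf U,\mathbf X^\sigma)=F-E_\sigma F$. Obtain $F_M$ from $F$ by setting to zero the terms with $a_i>M$ or $b_{\sigma(j)}>M$. By (9),
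$$|F-F_M|\le r_M:=2(\bar a_M\bar b+\bar a\bar b_M),$$
and $r_M$ does not depend on $k$, $l$ or $\sigma$.

Swapping two values of $\sigma$ changes at most $4(n-1)$ of the $n(n-1)$ terms in $F_M$, each by at most $2M^2$. So $F_M$ changes by at most $L=8M^2/n$. Now reveal $\sigma(1),\sigma(2),\dots$ in turn. The completions of any two choices for the next value are matched bijectively by a swap, so the martingale of conditional expectations of $F_M$ has increments bounded by $L$.

The Azuma–Hoeffding inequality [15] says that a martingale with $n$ increments bounded by $L$ ends more than $\delta$ from its start with probability at most $2e^{-\delta^2/(2nL^2)}$. A union bound over the $n^2$ scales gives
$$P\Big\{\max_{k,l}|\operatorname{cov}^{kl}(\mathbf U,\mathbf X^\sigma)|>2\delta\Big\}\le2n^2e^{-n\delta^2/(128M^4)}+P(2r_M>\delta).$$
Let $n\to\infty$, and then let $M\to\infty$ using (8).

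*Part 3.* Since $\langle C^n_{ij}\rangle=0$, expanding the definitions gives
$$\begin{aligned}
n(n-1)\operatorname{cov}^{nn}&=\sum_{i,j}C_{ij}D_{ij}-(2n-1)\sum_ia_ib_i+n^2\bar a\bar b,\\
n^2\,\texttt{dCov}&=\sum_{i,j}C_{ij}D_{ij}-\frac{2(n-1)^2}{n}\sum_ia_ib_i+(n-1)^2\bar a\bar b.
\end{aligned}$$
These differ by at most $3\sum_ia_ib_i+2n\bar a\bar b$. This is $o_P(n^2)$ by (8), because $n^{-2}\sum_ia_ib_i\le(M/n+\bar a_M)\bar b$ for every $M$. Also $0\le\texttt{dCov}\le\bar a\bar b$ by (2), so the claim follows. The same argument applies with $D=C$ or $C=D$. □

***Proof of Theorem 2.4.*** (a) Under independence, $(\mathbf U,\mathbf X^\sigma)$ has the same law as $(\mathbf U,\mathbf X)$. Part 1 of Lemma 2.3 gives $\texttt{dCorr}\to0$. For any data set, at most a fraction $\alpha$ of the $n!$ rearrangements of $\mathbf X$ have $p\le\alpha$, which gives the level.

(b) By Lemma 2.1 we may work along a subsequence with underlying distribution $\mu$. By Lemma 2.2, `dCov` converges in distribution to $V(\mu)\ge0$.

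Suppose $(u_i^*)$ and $(x_i^*)$ are independent. At the first four limiting pairs, the two factors of (1) are independent, integrable by (M), and centered by exchangeability. So $EV(\mu)=Eh=0$, and $V(\mu)=0$ almost surely.

Conversely, if $V(\mu)=0$ almost surely, then $\mu=\mu_u\otimes\nu$. Given $\mu$ and $(u_i^*)$, the $x_i^*$ are then *i.i.d.* with the fixed law $\nu$, so the two sequences are independent.

This proves the equivalence for `dCov`. The normalizer $N$ converges in distribution to a finite limit, so $\texttt{dCorr}\to0$ implies $\texttt{dCov}\to0$. If $\mathbf U$ does not collapse and $\nu$ is not a point mass, that limit is almost surely positive, which gives the reverse implication. If $\nu$ is a point mass, then $\texttt{dCorr}=0$.

(c) Fix $\delta>0$ and work on the event $B_n=\{\texttt{dCov}>\delta\}$. There $N>\delta$ by Cauchy–Schwarz, and both distance variances are bounded in probability. Part 3 of Lemma 2.3 thus gives $c^{nn}=\texttt{dCorr}+o_P(1)$. By (3), both statistics satisfy
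$$T(\mathbf U,\mathbf X)\ge\delta/N-o_P(1).$$
Permuting $\mathbf X$ changes no local variance. Hence, outside an event of vanishing probability,
$$\texttt{MGC}(\mathbf U,\mathbf X^\sigma)\le\frac{\max_{k,l}|\operatorname{cov}^{kl}(\mathbf U,\mathbf X^\sigma)|}{\min(\epsilon,\delta/2)} .$$
Parts 1 and 2 of Lemma 2.3 now give $T(\mathbf U,\mathbf X^\sigma)\le o_P(1)$ for both statistics. As $N$ is bounded in probability,
$$E[p\,1_{B_n}]=P\big(B_n\cap\{T(\mathbf U,\mathbf X^\sigma)\ge T(\mathbf U,\mathbf X)\}\big)\to0.$$
By Markov's inequality and the convergence of `dCov` to $V(\mu)$,
$$\liminf P(p\le\alpha)\ge\liminf P(B_n)\ge P(V(\mu)>\delta).$$
Letting $\delta\downarrow0$ and applying Lemma 2.2 gives the stated bound. The last assertion follows because every subsequence has a further subsequence with an underlying distribution. □
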